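# Mixture Conjugacy and the Stopped Negative Binomial Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broderick, Mackey, Paisley and Jordan proved that the reparameterized beta process (RBP) is conjugate to the negative binomial process (NBP). We determine how far this conjugacy extends. For an arbitrary likelihood, with no independence assumption across atoms and no dominating measure, we show that the posterior is a mixture of RBPs if and only if the data can be generated from a randomly stopped sequence of NBP draws. Both properties are equivalent to a pair of explicit minorization conditions. These conditions hold for hierarchical and normalized admixture models and for measurements with Laplace noise, and they fail for Gaussian noise. We also determine how many latent draws are needed. For log-Hölder likelihoods of order $\beta$ and a prior with discount $\alpha$, the optimal tail exponent is $\beta\min(1/2,1-\alpha)$.

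## 1 Introduction

In an admixture model, an individual exhibits several latent traits, each possibly many times. The beta process is a standard prior for the frequencies of an unbounded collection of traits, and much of its appeal comes from conjugacy. It is conjugate to the Bernoulli process (Hjort, 1990; Kim, 1999; Thibaux and Jordan, 2007). The main theorem of Broderick et al. (2015) is that, once reparameterized, it is also conjugate to the *negative binomial process*, a model for counts introduced independently by Zhou et al. (2012).

That theorem has since been generalized. James (2017) and Broderick, Wilson and Jordan (2018) computed the posterior of a general completely random measure under a general count distribution. The latter authors also built a conjugate prior for each exponential family of counts. Beraha, Camerlenghi and Ghilotti (2025) allowed general point process priors with Bernoulli observations. In all of these results, each atom generates its own count, independently of the others and from its own weight alone.

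Many observations are not of this kind. A document of fixed length depends on normalized weights. So does the hierarchical model of Broderick et al. (2015). A noisy measurement may depend on all of the weights at once. In such cases one looks for latent variables that restore conjugacy, so that the posterior is a mixture of conjugate laws, as Antoniak (1974) found for the Dirichlet process. Mixtures of conjugate laws are known to approximate general laws (Dalal and Hall, 1983), but this does not say when an exact representation exists.

Our first contribution is a necessary and sufficient condition for an exact representation under a beta process prior. It covers every likelihood on a standard Borel space. It also shows that the NBP is universal: if any latent variable restores conjugacy, then finitely many latent NBP draws do so. Our second contribution is to find the optimal tail exponent for the number of these draws. The exponent has a transition when the discount parameter of the prior crosses $1/2$.

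Section 2 reviews the processes involved, and Section 3 states the conjugacy theorem. Section 4 applies it to specific models. Section 5 treats the number of latent draws, and Section 6 concludes. Proofs are in the appendices.

## 2 Beta and negative binomial processes

Let $\Psi$ be a standard Borel space. Let $\mathbb B$ be the set of finite, purely atomic measures $B=\sum_\psi b_\psi\delta_\psi$ with all $b_\psi<1$. It is a standard Borel space under the usual evaluation $\sigma$-field. Put
$$
s_\psi=-\log(1-b_\psi),\qquad S(B)=\sum_\psi s_\psi,\qquad d(B,B')=\sum_\psi|s_\psi-s'_\psi| .
$$
Continuity always refers to $d$, which gives the same topology as $\sum_\psi|b_\psi-b'_\psi|$. We write $|\mu|$ for the mass of a measure, $\|\cdot\|_1$ for the total variation norm, and $(x)_i$ for the rising factorial.

### 2.1 Reparameterized beta process

An RBP is a completely random measure with two independent components.

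1. It has $L<\infty$ fixed atoms $u_1,\dots,u_L$, with independent $\mathrm{Beta}(\rho_l,\sigma_l)$ weights.
2. Its ordinary component has Poisson intensity $H(d\psi)\,\nu(db)$, where
$$\nu(db)=b^{-1-\alpha}(1-b)^{c-1}\,db .$$
Here $\alpha\in[0,1)$, $c>0$, and $H$ is finite, nonzero and diffuse.

We collect the parameters in $\eta$ and write $\Pi_\eta$ for the law. The process of Broderick et al. (2015) with mass $\gamma$ and concentration $\theta$ has $\alpha=0$, $c=\theta$ and $H=\gamma\theta H_{ord}$. A positive *discount* $\alpha$ gives the three-parameter beta process (Teh and Görür, 2009).

### 2.2 Negative binomial process

Fix $r>0$. A draw $I=\sum_\psi i_\psi\delta_\psi$ from $\mathrm{NBP}(r,B)$ is a finite counting measure with the discrete law
$$
P_B\{I\}=e^{-rS(B)}\prod_\psi \frac{(r)_{i_\psi}}{i_\psi!}\,b_\psi^{\,i_\psi}. \tag{1}
$$
The following result is due to Broderick et al. (2015) for $\alpha=0$. For general $\alpha$ it follows from Corollary 3.2 of Broderick, Wilson and Jordan (2018).

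**Theorem 1.**
**Summary:** NBP data update an RBP to an RBP.
**Detailed:** Let $B\sim\Pi_\eta$. Given $B$, let $I_1,\dots,I_N$ be i.i.d. $\mathrm{NBP}(r,B)$, with total count $m_\psi$ at $\psi$. The posterior is the RBP with the same $\alpha$ and $H$ and with $c$ replaced by $c+Nr$. The weight at $u_l$ is $\mathrm{Beta}(\rho_l+m_{u_l},\sigma_l+Nr)$. Every other $\psi$ with $m_\psi>0$ becomes a fixed atom with weight $\mathrm{Beta}(m_\psi-\alpha,c+Nr)$.

## 3 Conjugacy for general likelihoods

A *likelihood* is a Borel probability kernel $B\mapsto Q_B$ from a Borel subset of $\mathbb B$ to a standard Borel space $\mathcal X$. Let $B$ have an RBP prior $\Pi$, and let $X\mid B\sim Q_B$. We call $\Pi$ *mixture conjugate* to $Q$ if, on an extension of the probability space, there is a random parameter $\eta$ such that
$$B\mid X,\eta\ \sim\ \Pi_\eta .$$
Equivalently, the posterior is a mixture of RBPs whose mixing law is measurable in $X$. Every parameter may be mixed over. Ordinary conjugacy is the case in which $\eta$ is a function of $X$.

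### 3.1 Stopped negative binomial processes

Let $I_1,I_2,\dots$ be i.i.d. $\mathrm{NBP}(r,B)$, and let $U$ be an independent uniform variable. A *rule* consists of a stopping time $\tau$ for the filtration $\sigma(U,I_{1:n})$ and an output $X$ that is a function of $(U,I_{1:\tau})$. A rule may not depend on $B$. We allow universally measurable rules.

We say that $Q$ is a *stopped NBP on* $\Theta\subset\mathbb B$ if some rule has $\tau<\infty$ a.s. and $X\sim Q_B$ for every $B\in\Theta$.

### 3.2 Regular likelihoods

A *monomial at* $B_0$ is a function
$$
M(B)=a\,e^{-mS(B)}\prod_{\psi\in F}b_\psi^{\,m},
$$
where $a>0$, $m$ is a positive integer, and $F$ is a finite set of atoms of $B_0$.

We call $Q$ *regular on* $\Theta$ if, for every $B_0\in\Theta$ and $\epsilon>0$, there are a measure $\mu$ on $\mathcal X$ with $|\mu|\ge1-\epsilon$, a number $\delta>0$, and a monomial $M$ at $B_0$ such that
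$$
Q_B\ge\mu\quad\text{for all }B\in\Theta\text{ with }d(B,B_0)<\delta, \tag{R1}
$$
$$
Q_B\ge M(B)\,\mu\quad\text{for all }B\in\Theta. \tag{R2}
$$
Condition (R1) asks that nearby parameters share most of their sampling distribution. Condition (R2) limits how fast the shared part can disappear. Neither involves $r$ or the prior.

**Theorem 2.**
**Summary:** The RBP is mixture conjugate to every regular likelihood and, up to null sets, to no other. The latent variables can always be taken to be NBP draws.
**Detailed:** Fix any $r>0$.

(a) A likelihood is regular on a Borel set $\Theta$ if and only if it is a stopped NBP on $\Theta$. In that case, one Borel rule serves all RBP priors with $\Pi(\Theta)=1$. For each of them, the law of $B$ given $(X,\tau,I_{1:\tau})$ is the RBP of Theorem 1 with $N=\tau$.

(b) Let $\Pi$ be an RBP, and let $Q$ be a likelihood defined $\Pi$-almost everywhere. The following are equivalent.

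1. $\Pi$ is mixture conjugate to $Q$.
2. $Q$ is regular on a Borel set of $\Pi$-probability one.
3. $Q$ is a stopped NBP on a Borel set of $\Pi$-probability one.

The proof is in Appendix A. Theorem 1 is the case $\tau\equiv N$, $X=I_{1:N}$, and it supplies the parameter update in the proof. Part (b) also gives a converse to Theorem 1 for conjugacy in the ordinary sense.

**Corollary 3.**
**Summary:** Every conjugate likelihood for the RBP comes from the NBP.
**Detailed:** If the posterior under an RBP prior $\Pi$ is a.s. an RBP, then for every $r>0$ the likelihood is a stopped NBP on a set of $\Pi$-probability one.

**Comparison with Bernoulli factories.** Keane and O'Brien (1994) characterized the coins that can be simulated from a coin of unknown bias, using continuity and polynomial bounds. Morina (2021) and Paes Leme and Schneider (2022) extended this to finitely many parameters. Condition (R2) is the analogue of their polynomial bounds, and Appendix A borrows their scheme of repeatedly subtracting a quarter of a simulable law. Heaukulani and Roy (2019) brought factories to the present setting by constructing NBPs, including hierarchical ones, from Bernoulli processes.

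These works concern simulation and do not characterize posteriors. Moreover, for continuous observations, continuity and polynomial bounds are no longer enough. Proposition 6(c) gives a likelihood that has both properties and is not mixture conjugate.

## 4 Admixtures, hierarchies and noisy measurements

Regularity is preserved when $X$ is passed through a Markov kernel that does not depend on $B$: apply the kernel to $\mu$. It is also preserved when finitely many conditionally independent observations are combined: multiply the measures and the monomials. For an admixture model, it therefore suffices to check the latent counts of one individual. The next result is convenient for this. The proofs for this section are in Appendix B.

**Proposition 4.** Let $Q_B(dx)=f(x,B)\lambda(dx)$, where $f$ is finite and Borel, and $\lambda$ is $\sigma$-finite or is counting measure. Suppose that, whenever $B_0\in\Theta$ and $f(x,B_0)>0$, the function $f(x,\cdot)$ on $\Theta$ is lower semicontinuous at $B_0$ and dominates a monomial at $B_0$. Then $Q$ is regular on $\Theta$.

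**Proposition 5.** Every RBP is mixture conjugate to each of the following likelihoods.

(a) *Independent counts* $i_\psi\sim h(\cdot\mid b_\psi)$. Here each $h(i\mid\cdot)$ is continuous on $[0,1)$, and $h(0\mid b)\ge(1-b)^m$ for some $m$. For $i\ge1$, either $h(i\mid\cdot)\equiv0$ or $h(i\mid b)\ge a_ib^{m_i}(1-b)^{m_i}$ for some $a_i,m_i>0$. Poisson counts with mean proportional to $b$ are an example.

(b) *Documents of fixed length*, consisting of $N$ i.i.d. draws from $B/B(\Psi)$.

(c) *The hierarchical beta-negative binomial process.* Put $q_\psi=\gamma b_\psi/B(\Psi)$ with $0<\gamma\le1$. Independently at each atom, draw $V_\psi\sim\mathrm{Beta}(\theta q_\psi,\theta(1-q_\psi))$ and then $i_\psi\sim\mathrm{NB}(r',V_\psi)$, where $\theta,r'>0$.

In particular, the top-level measure in the hierarchical admixture model of Broderick et al. (2015) has a posterior that is exactly a mixture of RBPs. This holds for arbitrary real shape parameters and arbitrary emission distributions.

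The next result shows that each of the two regularity conditions can fail.

**Proposition 6.** Let $X=B(\Psi)+E$, where the independent noise $E$ has density $g$.

(a) If $g$ is a Laplace density, every RBP is mixture conjugate to $X$.

(b) If $g$ is the standard Gaussian density, no RBP is mixture conjugate to $X$.

(c) Let $g(x)\propto e^{-|x|}(1+\mathbf 1_C(x))$, where $C$ is compact, nowhere dense and of positive Lebesgue measure. Then $B\mapsto Q_B$ is continuous in total variation, (R2) holds with $\mu=Q_{B_0}$, and every RBP is mixture conjugate to every discrete function of $X$. Nevertheless, no RBP is mixture conjugate to $X$.

## 5 Asymptotics

The size of the augmentation in Theorem 2 is the number $\tau$ of latent draws. We now ask how small it can be. Fix $\beta\in(0,1]$ and $\ell>0$, and call $Q$ *log-Hölder* if
$$
Q_B\le \exp\{\ell\, d(B,B')^\beta\}\,Q_{B'}\qquad\text{for all }B,B'\in\mathbb B. \tag{2}
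$$
One example is $X=\int\phi\,dB+E$, with $\phi$ bounded and noise density proportional to $e^{-|x|^\beta}$. Logistic regression on $\int\phi\,dB$ is an example with $\beta=1$. Define
$$
\Delta_t(B)=\frac1t+\sqrt{\frac{S(B)}t}+\sum_\psi\min\Big(s_\psi,\sqrt{s_\psi/t}\Big).
$$

**Theorem 7.**
**Summary:** The optimal tail exponent of $\tau$ is $\kappa^*=\beta\min(1/2,1-\alpha)$.
**Detailed:**

(a) Every $Q$ satisfying (2) is a stopped NBP on $\mathbb B$, by a rule with
$$\mathbb P_B(\tau>n)\le C_{\ell,\beta}\,\Delta_{nr}(B)^\beta\qquad\text{for all }B\in\mathbb B,\ n\ge1.$$
Under any RBP prior $\Pi$ with discount $\alpha$, this rule satisfies the bounds in Table 1. Hence $\mathbb E_\Pi\tau^\kappa<\infty$ for all $0<\kappa<\kappa^*$.

(b) For every RBP prior $\Pi$ with discount $\alpha$, there is a binary likelihood satisfying (2) with the following property. Every rule that represents it $\Pi$-almost everywhere has $\limsup_n n^\kappa\,\mathbb P_\Pi(\tau>n)=\infty$, and hence $\mathbb E_\Pi\tau^\kappa=\infty$, for all $\kappa>\kappa^*$.

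*Table 1. The number of latent draws for a log-Hölder likelihood of order $\beta$.*

| Discount | Upper bound on $\mathbb P_\Pi(\tau>n)$, up to a constant | Optimal exponent |
|---|---|---|
| $0\le\alpha<1/2$ | $n^{-\beta/2}$ | $\beta/2$ |
| $\alpha=1/2$ | $n^{-\beta/2}(\log n)^\beta$ | $\beta/2$ |
| $1/2<\alpha<1$ | $n^{-\beta(1-\alpha)}$ | $\beta(1-\alpha)$ |

The proof is in Appendix C. The rule does not use the prior, so it attains the optimal exponent for all discounts simultaneously. It is explicit when $\beta=1$.

The exponent $\beta/2$ is familiar from the simulation of a single coin (Nacu and Peres, 2005; Holtz, Nazarov and Peres, 2011). Thus infinitely many atoms cost nothing in the exponent when $\alpha\le1/2$. For larger discounts, the mass of the atoms not yet observed becomes the limiting factor.

## 6 Conclusions

We have characterized the likelihoods under which a beta process posterior is a mixture of beta processes. All of them arise from the negative binomial process, and under a smoothness condition we have found the optimal exponent for the number of latent draws.

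The rule in Theorem 2 is obtained by measurable selection, and we do not claim that the mixing law can be computed efficiently. Theorem 7 leaves the exact logarithmic factors open. It would also be useful to know which likelihoods admit a rule with exponential tails.

## Appendix A. Conjugacy proofs

For a finite string $\omega=(I_1,\dots,I_n)$, put $p_B(\omega)=\prod_jP_B\{I_j\}$. We use three consequences of (1).

- **(F1)** $p_B(\omega)$ is continuous in $B$.
- **(F2)** If $p_{B_0}(\omega)>0$, then $B\mapsto p_B(\omega)$ dominates a monomial at $B_0$. Conversely, every monomial at $B_0$ dominates a positive multiple of such a function. For the converse, take $nr\ge m$ and total count $m$ at each point of $F$.
- **(F3)** If $\|P_B-P_{B_0}\|_1\to0$, then $d(B,B_0)\to0$.

To see (F3), note that $P_B\{0\}=e^{-rS(B)}$ and $P_B\{\delta_\psi\}=rb_\psi e^{-rS(B)}$. So $S(B)\to S(B_0)$, and $s_\psi\to s_{0,\psi}$ at each atom of $B_0$. Now apply dominated convergence to
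$$d(B,B_0)=S(B)-S(B_0)+2\sum_\psi(s_{0,\psi}-s_\psi)^+ .$$

### A.1 Mixture conjugacy implies regularity

Let $\Pi$ have parameters $(\alpha,c,H,u,\rho,\sigma)$, and suppose that $B\mid X,\eta\sim\Pi_\eta$. Then $\Pi=\mathbb E\,\Pi_\eta$. Hence any given $\Pi$-null set is a.s. $\Pi_\eta$-null. We first use this fact to restrict $\eta$, and then solve for the likelihood.

**Ordinary component.** Let $N_j(A)$ count the atoms of $B$ in $A$ with weight above $1/j$. Under an RBP with discount $\alpha'$ and base measure $H'$, the Poisson strong law gives
$$N_j(A)\Big/\int_{1/j}^1b^{-1-\alpha'}db\to H'(A)\quad\text{a.s.}$$
Take $A=\Psi$, and then let $A$ range over a countable generating algebra. This shows that $\eta$ a.s. has discount $\alpha$ and base measure $H$.

**Fixed atoms.** Under $\Pi$, each $u_l$ is a.s. an atom. Since $H$ is diffuse, each $u_l$ is a.s. a fixed atom of $\eta$. Let $v=(v_1,\dots,v_J)$ be the remaining fixed atoms of $\eta$. Let $\zeta\in(0,\infty)^{1+2L+2J}$ list its parameter $c'$ and its beta parameters.

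We use the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4). It states that an expected sum over distinct $J$-tuples of Poisson points equals the integral, against the $J$-fold intensity, of the expectation with those points added to the process.

By this equation, a given $H^J$-null set $\Pi$-a.s. contains no tuple of distinct atoms of $B$ outside $u$. So, for each value of $J$, the law of $v$ is absolutely continuous with respect to $H^J$. We can therefore write the joint law of $(J,v,\zeta,X)$ as $H^J(dv)\,\Gamma_J(v;d\zeta,dx)$, for finite kernels $\Gamma_J$.

**The likelihood.** The ordinary component with parameter $c'$ has density $e^{-(c'-c)S}/Z(c')$ with respect to the one with parameter $c$, as their Laplace functionals show. Here
$$Z(c')=\exp\int\big((1-b)^{c'-c}-1\big)\nu(db)$$
is finite and continuous for $c'>0$. The density of a beta law with respect to $\nu$, or with respect to another beta law, is a constant times powers of $b$ and $1-b$.

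The Mecke equation now shows that the joint law of $(B,X)$ is $\Pi(dB)\tilde Q_B(dx)$, where
$$
\tilde Q_B=\sum_{J\ge0}\ \sum_{v}\int g(v,\zeta,B)\,\Gamma_J(v;d\zeta,\cdot). \tag{3}
$$
The inner sum runs over $J$-tuples of distinct atoms of $B$ outside $u$, and
$$
g(v,\zeta,B)=C(\zeta)\,e^{-(c'-c)S(B)}\prod_{\psi\in u\cup v}b_\psi^{\,x_\psi(\zeta)}(1-b_\psi)^{y_\psi(\zeta)} .
$$
The function $C>0$ and the real exponents $x_\psi,y_\psi$ are continuous in $\zeta$. Since $\mathcal X$ is standard Borel, the Borel set
$$\Theta=\{B:\ Q_B=\tilde Q_B,\ b_{u_l}>0\text{ for all }l\}$$
has $\Pi$-probability one.

**Regularity.** Fix $B_0\in\Theta$ and $\epsilon\in(0,1)$. In (3) at $B_0$, keep finitely many tuples $v$, and a compact set of values of $\zeta$ for each, so that the retained measure $\mu_0$ has mass at least $1-\epsilon/2$. Let $F$ consist of $u$ and the entries of the retained tuples.

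If $B\in\Theta$ has an atom at every point of $F$, the same terms occur in (3) at $B$. Uniformly over these terms, the ratio $g(v,\zeta,B)/g(v,\zeta,B_0)$ tends to one as $B\to B_0$. The ratio is also at least $ae^{-mS(B)}\prod_{F}b_\psi^m$ for suitable $a$ and $m$, because the exponents are bounded and $\prod_F(1-b_\psi)\ge e^{-S(B)}$. If $B$ misses a point of $F$, this monomial vanishes. Thus (R1) and (R2) hold with $\mu=(1-\epsilon/2)\mu_0$. ∎

### A.2 A stopped NBP is regular

Let $K_\omega(A)$ be the probability, over $U$, that the rule given $\omega$ stops exactly at the end of $\omega$ with output in $A$. Then $Q_B=\sum_\omega p_B(\omega)K_\omega$.

Choose a finite set $A_0$ of strings with $p_{B_0}(\omega)>0$ such that $\mu_0=\sum_{A_0}p_{B_0}(\omega)K_\omega$ has mass at least $1-\epsilon/2$. By (F1), condition (R1) holds for $\mu=(1-\epsilon/2)\mu_0$.

Let $\omega_0$ be the concatenation of the strings in $A_0$. Then $p_B(\omega)\ge p_B(\omega_0)$ for $\omega\in A_0$, so $Q_B\ge p_B(\omega_0)\mu$. Condition (R2) follows from (F2). ∎

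### A.3 A regular likelihood is a stopped NBP

We will sample until there is one output law that is dominated, up to a weight, by every $Q_B$. The weight is large when the data contradict $B$, and it has bounded expectation under $B$. Weighting by such a statistic is in the spirit of the e-posterior of Grünwald (2023).

**Lemma 8.** There is a Borel function $w(\omega,B)\ge1$, defined when $p_B(\omega)>0$, with the following properties.

(i) If no string in a set $T$ is a prefix of another, then $\sum_{\omega\in T}p_B(\omega)w(\omega,B)^2\le2$.

(ii) Let $\delta>0$ and $p_{B_0}(\omega_0)>0$. Almost surely under $B_0$,
$$
\inf\big\{p_B(\omega_0)\,w(I_{1:n},B):\ d(B,B_0)\ge\delta,\ p_B(I_{1:n})>0\big\}\to\infty .
$$

*Proof.* For $1\le k<n$, partition the sample space of one draw into the distinct singletons among $\{I_1\},\dots,\{I_k\}$ and one remaining cell. Let $\hat P$ be the empirical law of $I_{k+1},\dots,I_n$ on these cells. Let $\mathrm{KL}_k$ be the Kullback–Leibler divergence of $\hat P$ from the law that $P_B$ induces on the cells. Set
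$$
w(I_{1:n},B)^2=1+\sum_{k=1}^{n-1}n^{-k-4}\exp\{(n-k)\mathrm{KL}_k\}.
$$

Given $I_{1:k}$, there are at most $n^k$ possible values of $\hat P$. Each has probability at most $\exp\{-(n-k)\mathrm{KL}_k\}$ under $B$ (Cover and Thomas, 2006, Section 11.1). So $\mathbb E_B[w(I_{1:n},B)^2-1]\le n^{-3}$. Summing over $n\ge2$ proves (i).

For (ii), use (F3) to choose $\epsilon>0$ such that $d(B,B_0)\ge\delta$ implies $\|P_B-P_{B_0}\|_1\ge4\epsilon$. Almost surely, there is a $k$ such that $I_{1:k}$ contains every entry of $\omega_0$ and the remaining cell has $P_{B_0}$-probability below $\epsilon$. Passing to these cells reduces $\|P_B-P_{B_0}\|_1$ by at most $2\epsilon$. By the strong law and Pinsker's inequality, for all large $n$ we have $\mathrm{KL}_k\ge\epsilon^2/2$ simultaneously for all such $B$.

Also, for large $n$, each entry $I$ of $\omega_0$ has $\hat P\{I\}\ge q$, for a fixed $q>0$. The entropy of $\hat P$ is at most $\log(k+1)$, so
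$$\mathrm{KL}_k\ge q\log(1/P_B\{I\})-\log(k+1).$$
Hence $\log p_B(\omega_0)\ge-C(\mathrm{KL}_k+1)$, with $C$ independent of $n$ and $B$. Therefore
$$
\log\big[p_B(\omega_0)w(I_{1:n},B)\big]\ge\Big(\frac{n-k}2-C\Big)\mathrm{KL}_k-C-\frac{k+4}2\log n ,
$$
and the right side tends to infinity uniformly in $B$. ∎

The next lemma requires a measurable choice. We use three results from Kechris (1995) about Polish spaces $Y$ and $Z$.

- **(D1)** (Theorem 29.26.) If $A\subset Y\times Z$ is analytic, so is the set of pairs $(y,P)$, with $P$ a probability on $Z$, for which $P(A_y)>0$.
- **(D2)** (Theorem 35.10, applied to complements.) Let $\Phi$ be a property of subsets of $Z$. Suppose that $\{y:A_y\text{ fails }\Phi\}$ is analytic for every $Y$ and every analytic $A\subset Y\times Z$. Then each analytic set with property $\Phi$ is contained in a Borel set with property $\Phi$.
- **(D3)** (Theorem 18.18.) A Borel subset of $Y\times Z$ with compact sections has a Borel projection on $Y$ and a Borel selector.

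**Lemma 9.** Let $Q$ be regular on $\Theta$. There are a Borel set $T$ of strings, none a prefix of another, and a Borel probability kernel $(W_\omega)_{\omega\in T}$ such that, for all $B\in\Theta$, we have $\sum_{\omega\in T}p_B(\omega)=1$ and
$$
W_\omega\le2w(\omega,B)\,Q_B\qquad\text{whenever }p_B(\omega)>0. \tag{4}
$$

*Proof.* Call $\omega$ *feasible* if some probability $W_\omega$ satisfies (4) for all $B\in\Theta$. Fix $B_0\in\Theta$, and take $\mu$, $\delta$ and $M$ from the definition of regularity with $\epsilon=1/2$.

If $d(B,B_0)<\delta$, then $\mu\le Q_B\le wQ_B$. By (R2), (F2) and Lemma 8(ii), a.s. under $B_0$ and for large $n$, we also have $\mu\le w(I_{1:n},B)Q_B$ for all other $B\in\Theta$ with $p_B(I_{1:n})>0$. Then $\mu/|\mu|$ shows that $I_{1:n}$ is feasible. So a feasible string appears a.s. under every $B_0\in\Theta$.

It remains to make the choice Borel. Embed $\mathcal X$ as a Borel subset of $\{0,1\}^{\mathbb N}$. A *constraint* is a pair $(C,q)$, with $C$ clopen and $q$ rational. A probability $W$ satisfies it if $W(C)\le q$. There are countably many constraints. By weak compactness, a set of constraints is satisfiable if all of its finite subsets are. The set
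$$
\mathcal N=\{(\omega,C,q):\ p_B(\omega)>0\text{ and }2w(\omega,B)Q_B(C)<q\text{ for some }B\in\Theta\}
$$
is analytic. A probability satisfies the section $\mathcal N_\omega$ exactly when it satisfies (4) for all $B\in\Theta$.

Say that a set $\mathcal N'$ of triples has property $\Phi$ if, for every $B\in\Theta$, a.s. under $B$ some section $\mathcal N'_{I_{1:n}}$ is satisfiable. We have shown that $\mathcal N$ has $\Phi$.

For an analytic family of sets $\mathcal N'$, unsatisfiability of a section is an analytic condition, since it means containing one of countably many finite sets. The condition that the sections are unsatisfiable for all $n$ is then analytic too. By (D1) and projection over $B$, so is the failure of $\Phi$. Thus (D2) gives a Borel set $\mathcal N'\supset\mathcal N$ with property $\Phi$.

By (D3), the set of $\omega$ for which $\mathcal N'_\omega$ is satisfiable is Borel, and it admits a Borel choice $W_\omega$ of solution. Let $T$ consist of the strings in this set that have no proper prefix in it. If $p_B(\omega)>0$ for some $B\in\Theta$, then (4) gives $W_\omega(\mathcal X)=1$. Wherever $W_\omega(\mathcal X)<1$, replace $W_\omega$ by a fixed point mass in $\mathcal X$. ∎

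**Lemma 10.** If $Q$ is regular on $\Theta$, then $Q=\frac14G+\frac34Q'$, where $G$ is a stopped NBP on $\Theta$ with a Borel rule, and $Q'$ is a regular likelihood on $\Theta$.

*Proof.* Put $G_B=\sum_{\omega\in T}p_B(\omega)W_\omega$. This is the law obtained by stopping in $T$ and then sampling from $W_\omega$. For $A\subset T$, inequality (4), Lemma 8(i) and Cauchy–Schwarz give
$$
\sum_{\omega\in A}p_B(\omega)W_\omega\le3\Big(\sum_{\omega\in A}p_B(\omega)\Big)^{1/2}Q_B. \tag{5}
$$
In particular, $G\le3Q$. So $Q'=(4Q-G)/3$ is a Borel probability kernel with $Q'\ge Q/3$.

Fix $B_0\in\Theta$ and $\epsilon\in(0,1)$, and take $\mu$, $\delta$ and $M$ for $Q$. Choose a finite $A_0\subset T$ on which $p_{B_0}$ is positive and has sum greater than $1-\epsilon^2$. By (F1), we can decrease $\delta$ so that $d(B,B_0)<\delta$ implies both $\sum_{A_0}p_B>1-\epsilon^2$ and $p_B\le(1+\epsilon)p_{B_0}$ on $A_0$.

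For such $B\in\Theta$, applying (5) to $T\setminus A_0$ gives $G_B\le(1+\epsilon)G_{B_0}+3\epsilon Q_B$. Since $Q'_B\ge0$ and $Q_B\ge\mu$, it follows that
$$
Q'_B\ge\mu':=\tfrac13\big[(4-3\epsilon)\mu-(1+\epsilon)G_{B_0}\big]^+ .
$$
We have $|\mu'|\ge\frac13[(4-3\epsilon)(1-\epsilon)-1-\epsilon]\ge1-3\epsilon$. Also $\mu'\le\frac43\mu$, so for every $B\in\Theta$,
$$Q'_B\ge\tfrac13M(B)\mu\ge\tfrac14M(B)\mu' .$$
Hence $Q'$ is regular. ∎

### A.4 Proof of Theorem 2

Suppose that $Q$ is regular on $\Theta$. Iterating Lemma 10 gives $Q=\sum_{j\ge0}\frac14(\frac34)^jG^{(j)}$ on $\Theta$. Use $U$ to choose $j$ with these probabilities, and then run the rule for $G^{(j)}$. This represents $Q$ as a stopped NBP. Section A.2 gives the converse.

The event $\{\tau=n\}$, and the output on that event, are functions of $(U,I_{1:n})$. The variable $U$ is independent of $B$ and of the draws. So, on $\{\tau=n\}$, the law of $B$ given $(U,I_{1:\tau})$ is the posterior of Theorem 1 with $N=n$. This law does not depend on $U$, which completes (a).

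In (b), part (a) gives $2\Leftrightarrow3$ and $3\Rightarrow1$, and Section A.1 gives $1\Rightarrow2$. ∎

## Appendix B. Proofs for Section 4

**Proof of Proposition 4.** Fix $B_0$ and $\epsilon\in(0,1)$. Let finite sets $F_j$ increase to the set of atoms of $B_0$, and put $M_j(B)=j^{-1}e^{-jS(B)}\prod_{F_j}b_\psi^j$. Let $E_j$ be the set of $x$ with $f(x,B_0)>0$ such that

- $f(x,B)\ge(1-\epsilon/2)f(x,B_0)$ for all $B\in\Theta$ with $d(B,B_0)<1/j$, and
- $f(x,B)\ge M_j(B)f(x,B_0)$ for all $B\in\Theta$.

These sets are coanalytic, hence universally measurable. By hypothesis, they increase to $\{f(\cdot,B_0)>0\}$. For large $j$, take $\mu$ to be the restriction of $(1-\epsilon/2)Q_{B_0}$ to $E_j$. ∎

**Proof of Proposition 5.** We apply Proposition 4 with counting measure, and then Theorem 2.

(a) Since $1-h(0\mid b_\psi)\le ms_\psi$, the observation a.s. has finite support. For any finite $F$ containing the support of $x$,
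$$
Q_B\{x\}\ge\prod_{\psi\in F}h(x_\psi\mid b_\psi)\,\exp\Big(-m\sum_{\psi\notin F}s_\psi\Big).
$$
The right side is continuous in $B$. At $B_0$, it tends to $Q_{B_0}\{x\}$ as $F$ exhausts the atoms of $B_0$. This proves lower semicontinuity. If $Q_{B_0}\{x\}>0$, the support of $x$ consists of atoms of $B_0$. Taking $F$ to be that support gives the monomial bound.

(b) On $\{B\ne0\}$, the probability $b_\psi/B(\Psi)$ is continuous. It is at least $b_\psi e^{-S(B)}$, since $B(\Psi)\le S(B)\le e^{S(B)}$.

(c) Let $h(i\mid q)=\frac{(r')_i}{i!}\mathbb E[V^i(1-V)^{r'}]$, with $V\sim\mathrm{Beta}(\theta q,\theta(1-q))$, and with $V=0$ when $q=0$. This is continuous on $[0,1)$. Put $m=\lceil r'\rceil$. Jensen's inequality gives $h(0\mid q)\ge(1-q)^m$. Moreover,
$$
\mathbb E[V^i(1-V)^{r'}]\ge\frac{(\theta q)_i(\theta(1-q))_m}{(\theta)_{i+m}}\ge\frac{\theta^{i+m}}{(\theta)_{i+m}}\,q^i(1-q)^m .
$$
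So the likelihood has the form in (a), evaluated at $B^*=\gamma B/B(\Psi)$.

Let $\Theta$ be the set of $B$ with at least two atoms. It has probability one under every RBP, and $B\mapsto B^*\in\mathbb B$ is continuous on it. It remains to show that a monomial in $B^*$ dominates a monomial in $B$.

Put $\bar b_\psi=b_\psi/B(\Psi)\ge b_\psi e^{-S(B)}$, and fix distinct atoms $\psi_1,\psi_2$ of $B_0$. The largest normalized weight of $B$ satisfies $1-\bar b\ge\bar b_{\psi_1}\bar b_{\psi_2}$. Every other normalized weight is at most $1/2$, so it satisfies $1-\bar b\ge e^{-2\bar b}$. Hence
$$e^{-S(B^*)}\ge\prod_\psi(1-\bar b_\psi)\ge e^{-2}\,b_{\psi_1}b_{\psi_2}e^{-2S(B)} .$$
Together with $q_\psi\ge\gamma b_\psi e^{-S(B)}$, this gives the required bound. ∎

**Proof of Proposition 6.** Part (a) follows from Proposition 4, because $0\le B(\Psi)\le S(B)$.

(b) For each $x$, the function $t\mapsto t^2/4-(x-t)^2/2$ is bounded above. By Bayes' formula, $\exp\{B(\Psi)^2/4\}$ therefore has finite posterior mean. Under every RBP, however, $2B(\Psi)$ is at least the number of ordinary atoms of weight above $1/2$. This number is Poisson with positive mean. So $\exp\{B(\Psi)^2/4\}$ has infinite mean under every RBP, and hence under every mixture of RBPs.

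(c) Write $g(x)=ae^{-|x|}(1+\mathbf 1_C(x))$, so that $2a<1$. Translation is continuous in $L^1$, and $Q_B\ge\frac12e^{-S(B)-S(B_0)}Q_{B_0}$. With Proposition 4, this proves the positive assertions.

Suppose that $Q$ were regular on a set $\Theta$ with $\Pi(\Theta)=1$. By the Mecke equation and Fubini's theorem, there are $B'$ and a point $\psi$ that is not an atom of $B'$ such that $B'+b\delta_\psi\in\Theta$ for Lebesgue-almost every $b\in(0,1)$. Choose $B_0\in\Theta$ of this form, and put $t_0=B_0(\Psi)$.

Any $\mu$ satisfying (R1) has a density $\phi$ with $\phi(x)\le g(x-t)$ for almost every $(x,t)$ with $t$ near $t_0$. The complement of $C$ is open and dense, so $\phi(x)\le ae^{-|x-t_0|}$ almost everywhere. Then $|\mu|\le2a<1$, which contradicts regularity for small $\epsilon$. Theorem 2(b) completes the proof. ∎

## Appendix C. Proofs for Section 5

### C.1 Upper bound

We build an increasing family of sub-probability laws and turn it into a rule. For a single coin, this method is due to Nacu and Peres (2005) and Łatuszyński et al. (2011). With infinitely many atoms, the main task is to choose an estimator and a penalty that make the family increasing.

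An $\mathrm{NB}(r,b)$ variable is a sum of a $\mathrm{Poisson}(-r\log(1-b))$ number of logarithmic variables. Given the sum, the law of the number of summands does not depend on $b$ (see Zhou and Carin, 2015). So from $n$ draws and $U$ we can generate counts $Y_t=(Y_{t,\psi})$, where $t=nr$, that are independent $\mathrm{Poisson}(ts_\psi)$ variables with independent increments in $t$. Given $Y_{2t}=y$, the coordinates of $Y_t$ are independent $\mathrm{Binomial}(y_\psi,1/2)$ variables.

Let $\hat B_t(y)\in\mathbb B$ have $s$-coordinates $(y_\psi-1)^+/t$. This estimator ignores atoms with a count of one. For $\lambda>0$, put $A=14\lambda$ and
$$
a_t^\lambda(y)=\mathbf 1\{t\ge2A\}\,\exp\Big\{-\sum_\psi\Big(\frac{13\lambda\sqrt{y_\psi}}t+\frac{2A^2y_\psi}{t^2}\Big)\Big\}.
$$

**Lemma 11.** We have
$$
\mathbb E\Big[a_t^\lambda(Y_t)\,e^{\lambda d(\hat B_t(Y_t),\hat B_{2t}(y))}\,\Big|\,Y_{2t}=y\Big]\le a_{2t}^\lambda(y), \tag{6}
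$$
$$
\mathbb E_B\big[1-a_t^\lambda(Y_t)\big]\le\min\big(1,\,28\lambda\Delta_t(B)\big). \tag{7}
$$

*Proof.* For (6), we may assume that $t\ge2A$. Both sides factor over atoms, so consider one atom with count $y\ge1$. Let $J\sim\mathrm{Binomial}(y,1/2)$. We claim that
$$
\mathbb E\big|(J-1)^+-\tfrac{y-1}2\big|\le13\big(\mathbb E\sqrt J-\tfrac12\sqrt y\big). \tag{8}
$$
For $y=1$, both sides are zero. For $y\ge2$, the left side is at most $\mathbb E|J-y/2|+1/2\le\sqrt y$. By Hölder's inequality,
$$\mathbb E\sqrt J\ge\frac{(\mathbb EJ)^{3/2}}{(\mathbb EJ^2)^{1/2}}=\frac y{\sqrt{2(y+1)}}\ge\sqrt{y/3}.$$
Since $13(3^{-1/2}-1/2)>1$, the claim follows.

The factor on the left of (6) is $\mathbb Ee^{\phi(J)}$, where
$$
\phi(j)=-\frac{13\lambda\sqrt j}t-\frac{2A^2j}{t^2}+\frac\lambda t\Big|(j-1)^+-\frac{y-1}2\Big| .
$$
Changing $j$ by one changes $\phi$ by at most $A/t+2A^2/t^2\le2A/t$. The exponential moment form of the bounded differences inequality gives
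$$\log\mathbb Ee^{\phi(J)}\le\mathbb E\phi(J)+\frac y8\Big(\frac{2A}t\Big)^2 .$$
By (8), this is at most
$$
-\frac{13\lambda\sqrt y}{2t}-\frac{A^2y}{t^2}+\frac{A^2y}{2t^2}=-\frac{13\lambda\sqrt y}{2t}-\frac{2A^2y}{(2t)^2},
$$
which proves (6).

For (7), use $\mathbb E\sqrt{Y_{t,\psi}}\le\min(ts_\psi,\sqrt{ts_\psi})$. This bounds the left side of (7) by
$$\frac{28\lambda}t+13\lambda\sum_\psi\min\Big(s_\psi,\sqrt{s_\psi/t}\Big)+\frac{392\lambda^2S(B)}t .$$
If $28\lambda\Delta_t(B)<1$, the last term is less than one, so it is at most its square root. This gives (7). ∎

**Lemma 12.** Suppose that (2) holds with $\beta<1$. Then $Q=\sum_{j\ge0}D^{(j)}$ for universally measurable kernels with
$$|D^{(j)}_B|\le C2^{-j\beta},\qquad D^{(j)}_B\le e^{C2^jd(B,B')}D^{(j)}_{B'},$$
where $C$ depends only on $\ell$ and $\beta$.

*Proof.* We use a multiplicative form of the classical Lipschitz envelope. Put $\epsilon_j=\ell2^{-j\beta}$ and $\lambda_j=2^j\epsilon_j$, so that $\ell x^\beta\le\epsilon_j+\lambda_jx$ for $x\ge0$. Let $R^{(j)}_B$ be the largest measure that lies below $e^{\lambda_jd(B,B')}Q_{B'}$ for every $B'$.

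On a set in a countable generating algebra, the value of $R^{(j)}_B$ is the infimum of $\sum_ie^{\lambda_jd(B,B_i)}Q_{B_i}(A_i)$ over points $B_i$ and finite partitions $(A_i)$ of that set within the algebra. So the kernel is universally measurable. It increases with $j$ and satisfies
$$e^{-\epsilon_j}Q_B\le R_B^{(j)}\le Q_B,\qquad R^{(j)}_B\le e^{\lambda_jd(B,B')}R^{(j)}_{B'} .$$

Set $D^{(j)}=e^{-\epsilon_j}R^{(j)}-e^{-\epsilon_{j-1}}R^{(j-1)}$, with $R^{(-1)}=0$. These kernels sum to $Q$. For $j\ge1$,
$$(e^{-\epsilon_j}-e^{-\epsilon_{j-1}})e^{-\epsilon_j}Q\le D^{(j)}\le(1-e^{-2\epsilon_{j-1}})Q .$$
Thus every $D^{(j)}$, including $D^{(0)}$, lies between two fixed positive multiples of $2^{-j\beta}Q$.

If $x=d(B,B')\le2^{-j}$, then
$$D_B^{(j)}-D_{B'}^{(j)}\le2(e^{\lambda_jx}-1)Q_{B'}\le C2^jx\,D_{B'}^{(j)} .$$
For general $B$ and $B'$, subdivide the line segment between them in the $s$-coordinates and multiply these bounds. ∎

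**Proof of Theorem 7(a).** For $t=r,2r,4r,\dots$, define
$$
W_t(y)=a_t^\ell(y)\,Q_{\hat B_t(y)}\quad\text{if }\beta=1,\qquad
W_t(y)=\sum_ja_t^{C2^j}(y)\,D^{(j)}_{\hat B_t(y)}\quad\text{if }\beta<1.
$$
Put $\bar W_t(y)=\mathbb E[W_{t/2}(Y_{t/2})\mid Y_t=y]$, with $\bar W_r=0$. This does not depend on $B$. By (6), together with (2) or Lemma 12,
$$\bar W_t(y)\le W_t(y)\le Q_{\hat B_t(y)} .$$

The rule is as follows. Suppose that it reaches time $t$ with $Y_t=y$. It then stops and chooses its output according to the sub-probability
$$\frac{W_t(y)-\bar W_t(y)}{1-|\bar W_t(y)|},$$
and otherwise continues to time $2t$. By induction and independence of increments,
$$\mathbb P_B(r\tau\le t,\ X\in\cdot\mid Y_t=y)=W_t(y).$$
The same induction shows that a zero denominator is a.s. never reached.

By (7), $\mathbb P_B(r\tau>t)\le28\ell\Delta_t(B)$ if $\beta=1$. If $\beta<1$, then
$$
\mathbb P_B(r\tau>t)\le C'\sum_j2^{-j\beta}\min\big(1,2^j\Delta_t(B)\big)\le C''\Delta_t(B)^\beta .
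$$
Since $\Delta_t$ decreases in $t$ and $\Delta_{t/2}\le2\Delta_t$, the bound extends to all $t=nr$. Dominated convergence gives $\Delta_t(B)\to0$, so $\tau<\infty$ a.s.

Dominated convergence also gives
$$\mathbb E_B\,d(\hat B_t(Y_t),B)\le\sum_\psi\min\Big(2s_\psi,\sqrt{s_\psi/t}+1/t\Big)\to0 .$$
By (2), $\mathbb E_BQ_{\hat B_t(Y_t)}\to Q_B$ in total variation. Therefore $\mathbb E_BW_t(Y_t)\to Q_B$, and $X\sim Q_B$.

Finally, $\mathbb E_\Pi S(B)<\infty$. The fixed atoms and the ordinary atoms of weight above $1/2$ contribute $O(t^{-1/2})$ to $\mathbb E_\Pi\Delta_t$. By Campbell's formula,
$$
\mathbb E_\Pi\Delta_t=O\Big(t^{-1/2}+\int_0^{1/t}b^{-\alpha}db+t^{-1/2}\int_{1/t}^{1/2}b^{-1/2-\alpha}db\Big).
$$
Jensen's inequality now gives Table 1. ∎

### C.2 Lower bound

**Proof of Theorem 7(b).** We use a two-prior argument in the manner of Le Cam. We construct a prior that $n$ draws can hardly distinguish from $\Pi$, although a Hölder function separates the two.

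**The perturbed prior.** Fix $\kappa>\kappa^*$, and let $t=nr$ be large. Constants below do not depend on $t$. We work with the odds $z=b/(1-b)$. The odds of the ordinary atoms have an intensity $\bar\nu$ whose density on $(0,1]$ lies between two positive multiples of $z^{-1-\alpha}$.

For $\delta\in(0,1)$, set
$$
\epsilon=\tfrac12,\quad h=\epsilon/\lceil t^{1/2+\delta}\rceil\quad\text{if }\alpha\le\tfrac12,
\qquad\qquad
\epsilon=h=t^{-1-\delta}\quad\text{if }\alpha>\tfrac12 .
$$
Put $D=\epsilon^{-\alpha}h$. Choose $\delta$ so small that $t^\kappa D^\beta\to\infty$, and then choose an integer $k\ge(\kappa+2)/\delta$.

Let $\xi$ be the $k$th derivative of a nonzero smooth function with compact support in $(0,1)$, scaled so that $|\xi|\le1/2$. Define
$$
\varphi(z)=\sum_{0\le j<\epsilon/h}\xi\Big(\frac{z-\epsilon}h-j\Big),\qquad\chi(dz)=a\,\epsilon^{-1-\alpha}\varphi(z)\,dz .
$$
Take the constant $a>0$ so small that $-\bar\nu/2\le\chi\le\bar\nu/2$. Let $\Pi_n$ be obtained from $\Pi$ by replacing $\bar\nu$ with $\bar\nu+\chi$, keeping the law of the locations and the fixed atoms. The change is confined to $[\epsilon,2\epsilon]$, where the intensity is finite. Hence $\Pi_n\ll\Pi$.

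**The data are close.** Let $\pi_{t,z}$ be the negative binomial mass function with shape $t$ and odds $z$. Its generating function is $(1+z(1-x))^{-t}$. Differentiating $k$ times in $z$ gives
$$(t)_k\big[(x-1)(1+z(1-x))^{-t'}\big]^k,\qquad t'=1+t/k .$$
The bracket is the generating function of the first difference of $\pi_{t',z}$. By unimodality, that difference has $\ell^1$ norm $2\max_i\pi_{t',z}(i)$. For $z\le1$, Fourier inversion gives
$$
\max_i\pi_{t',z}(i)\le\frac1{2\pi}\int_{-\pi}^\pi\big(1+2z(1+z)(1-\cos x)\big)^{-t'/2}dx\le C\min\big(1,(tz)^{-1/2}\big).
$$
Thus $\|\partial_z^k\pi_{t,z}\|_1\le C\min(t,\sqrt{t/z})^k$. Integrating by parts $k$ times, we find
$$
\Big\|\int\pi_{t,z}\,\chi(dz)\Big\|_1\le C\epsilon^{-\alpha}\Big(h\min\big(t,\sqrt{t/\epsilon}\big)\Big)^k\le Ct^{2-\delta k}\le Ct^{-\kappa}. \tag{9}
$$

Under each prior, the ordinary atoms with a positive total count in $I_{1:n}$, marked by those counts, form a finite Poisson process. The two intensities differ in norm by at most the left side of (9). The fixed atoms have the same law under both priors, and the law of $I_{1:n}$ given the totals does not depend on $B$. So the laws of $I_{1:n}$ under $\Pi$ and $\Pi_n$ are within $Cn^{-\kappa}$ in total variation.

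**The priors are far apart.** Let $\mathcal H$ be the Banach space of bounded Borel functions on $\mathbb B$ with finite norm
$$\|f\|=\sup|f|+\sup_{B\ne B'}\frac{|f(B)-f(B')|}{d(B,B')^\beta}.$$
Put $\Lambda_nf=\mathbb E_\Pi f-\mathbb E_{\Pi_n}f$, and consider
$$f_n(B)=D^\beta\prod_\psi\big(1-\epsilon^\alpha\varphi^+(z_\psi)\big).$$
As a function of $s$, the map $\varphi^+$ is $(C/h)$-Lipschitz. Therefore
$$|f_n(B)-f_n(B')|\le D^\beta\min\big(1,Cd(B,B')/D\big),$$
and so $\|f_n\|\le C$.

The Poisson generating functional gives
$$
\mathbb E_\Pi f_n\ge2^{-L}D^\beta\exp\Big(-\epsilon^\alpha\!\int\varphi^+d\bar\nu\Big)\ge C^{-1}D^\beta
$$
and
$$
\frac{\mathbb E_{\Pi_n}f_n}{\mathbb E_\Pi f_n}=\exp\Big(-\epsilon^\alpha\!\int\varphi^+d\chi\Big)=\exp\Big(-a\int_0^1\xi^+(x)^2dx\Big)<1 .
$$
The last ratio does not depend on $n$. Thus $\|\Lambda_n\|\ge C^{-1}D^\beta$, and $n^\kappa\|\Lambda_n\|\to\infty$.

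By the Banach–Steinhaus theorem, the set of $f\in\mathcal H$ with $\limsup_nn^\kappa|\Lambda_nf|=\infty$ is residual. Carry out the construction for each $\kappa$ in a sequence decreasing to $\kappa^*$, and choose $f$ in the intersection of the resulting residual sets. Scale it so that $\|f\|\le\min(1,\ell)/4$. Then
$$Q_B\{1\}=\tfrac12+f(B),\qquad Q_B\{0\}=\tfrac12-f(B)$$
defines a likelihood satisfying (2).

**Every rule is slow.** Take any rule that represents $Q$ for $\Pi$-almost every $B$. Since $\Pi_n\ll\Pi$, it also represents $Q$ under $\Pi_n$. The event $\{\tau\le n,X=x\}$ depends only on $(U,I_{1:n})$. So for $x\in\{0,1\}$,
$$
\mathbb E_\Pi Q_B\{x\}-\mathbb P_\Pi(\tau>n)\le\mathbb P_\Pi(\tau\le n,X=x)\le\mathbb E_{\Pi_n}Q_B\{x\}+Cn^{-\kappa}.
$$
Using both values of $x$, we obtain $\mathbb P_\Pi(\tau>n)\ge|\Lambda_nf|-Cn^{-\kappa}$. Hence $\limsup_nn^\kappa\,\mathbb P_\Pi(\tau>n)=\infty$ for each $\kappa$ in the sequence, and therefore for every $\kappa>\kappa^*$. ∎
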